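# A Short Proof That Linear Deviations Are Untimed Communication Deviations in General Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Farina and Sandholm (2024a) showed that the linear transformations of a sequence-form strategy set are exactly those that a player can carry out by questioning a mediator at times of its own choosing. Their proof puts a matrix in normal form, constructs a second matrix, verifies a system of constraints, and appeals to the sequence form of DAG decision problems to obtain a strategy. In this paper, we build the strategy directly, by one backward induction with one nontrivial case. The idea is to prove a stronger statement: a linear map whose values are flows of mass at least $m$ dominates $m$ times an untimed communication deviation. The argument uses no outside result, and it applies unchanged to maps between two different decision problems.

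## 1 Introduction

A notion of regret is specified by a set of *deviations*, the transformations of its own play against which a learner is compared. For extensive-form games, Farina and Pipis (2023) showed how to compete efficiently with all *linear* deviations. Zhang et al. (2024a) then explained what these deviations mean in the game. They introduced the *untimed communication (UTC) deviations*, in which a player may ask a mediator for any number of recommendations between moves, and proved the following.

**Theorem** (Zhang et al., 2024a). *In every tree-form decision problem, a deviation is linear if and only if it is a UTC deviation.*

The single-stage case is due to Fujii (2023). The general theorem has since been used in work on low-degree deviations (Zhang et al., 2024b) and on fast convergence in self-play (Pollatos and Marchesi, 2026). Both papers quote it from the original, whose proof is the only one we know.

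Our contribution is a simpler proof. The natural plan is to induct on the interaction between the player and the mediator. The obstacle is that the part of a linear deviation below a given action is not itself a deviation, because the probability of that action varies with the input. Dividing by this probability destroys linearity. We therefore leave it unnormalized, and ask only for a UTC deviation that fits *underneath* the map when scaled by the smallest value of that probability.

With this hypothesis the induction is short. At a decision point, give each action the weight that it has on every input. The remainder below each action then vanishes at some input, and this forces it to split into nonnegative pieces, one for each available query. The complete proof is in Section 4. Appendix A.3 compares it with the original and credits related ideas.

## 2 Preliminaries

We keep most of the notation of Zhang et al. (2024a). Inequalities between vectors are coordinatewise, and inequalities between maps are pointwise.

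### 2.1 Tree-Form Decision Making

A *tree-form decision problem* is a finite tree whose levels alternate between *sequences* $\sigma\in\Sigma$ and *decision points* $j\in\mathcal J$, starting from the root $\varnothing\in\Sigma$. At a sequence $\sigma$, the player observes which decision point in the set $C_\sigma$ comes next; if $C_\sigma$ is empty, play ends. At a decision point $j$, it picks an action $a$ from a nonempty set $A_j$ and moves to the sequence $ja$. We write $p_s$ for the parent of a node $s$, and $d=|\Sigma|$.

Let $e_\sigma\in\mathbb R^\Sigma$ be the unit vector at $\sigma$. For $y\in\mathbb R^\Sigma$, the *block* $y_s$ is obtained by zeroing all coordinates outside the subtree rooted at $s$. The sequence-form *pure strategies* of the subtrees are given by

$$
\mathcal X_\sigma=\Big\{e_\sigma+\sum_{j\in C_\sigma}x_j \;:\; x_j\in\mathcal X_j\Big\},
\qquad
\mathcal X_j=\bigsqcup_{a\in A_j}\mathcal X_{ja}.
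$$

In particular, the blocks $x_j$ of a strategy $x\in\mathcal X_\sigma$ can be chosen independently. We put $\mathcal X=\mathcal X_\varnothing$.

A map on $\mathcal X_s$ is *linear* if it is multiplication by a matrix. The set of *linear deviations*, $\Phi_{\mathrm{Lin}}$, consists of the linear maps from $\mathcal X$ to its convex hull $\operatorname{co}\mathcal X$.

### 2.2 Flows

A *flow from $s$* is a nonnegative vector $y$, supported on the subtree rooted at $s$, such that $y(p_j)=\sum_{a\in A_j}y(ja)$ for every decision point $j$ strictly below $s$. Let $K_s$ be the cone of these flows. The *mass* $|y|$ is $y(s)$ if $s$ is a sequence, and $\sum_a y(sa)$ if $s$ is a decision point. The definition gives three facts.

- **(F1)** If $y\in K_\sigma$, then $y=|y|\,e_\sigma+\sum_{j\in C_\sigma}y_j$, where $y_j\in K_j$ and $|y_j|=|y|$.
- **(F2)** The flows from $j$ are the sums $\sum_{a\in A_j}y_{ja}$ with $y_{ja}\in K_{ja}$, and the masses add.
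- **(F3)** If $y'\le y$ are flows from $s$, then $y-y'$ is a flow of mass $|y|-|y'|$. A flow of mass zero is zero.

Every point of $\operatorname{co}\mathcal X_s$ is a flow of mass one. Since mass is a linear function, every affine map on $\mathcal X_s$ is linear.

## 3 Mediators and UTC Deviations

A *mediator* holds a pure strategy $x$. A *deviator* plays the decision problem while exploring one downward path in the mediator's copy of it.

**Definition 3.1** (Zhang et al., 2024a). The nodes of the *UTC decision problem* are pairs $(s,r)$, where $s$ is the position in the game and $r$ is the position of the mediator. Play starts at $(\varnothing,\varnothing)$. For $\sigma,\tau\in\Sigma$ and $j,k\in\mathcal J$, the moves are as follows.

1. At $(\sigma,\tau)$, the game reveals some $j\in C_\sigma$, leading to $(j,\tau)$.
2. At $(j,k)$, the mediator reveals the action $b$ that $x$ takes at $k$, leading to $(j,kb)$.
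3. At $(j,\tau)$, the deviator either *plays* some $a\in A_j$, leading to $(ja,\tau)$, or *queries* some $k\in C_\tau$, leading to $(j,k)$.

Each move descends in one of the two trees, so the nodes form a finite DAG.

A mixed strategy of the deviator, started at $(s,r)$, induces a map $\psi:\mathcal X_r\to\operatorname{co}\mathcal X_s$. Here $\psi(x)(\sigma)$ is the probability that the deviator takes all actions between $s$ and $\sigma$, when the game leads toward $\sigma$ and the mediator holds $x$. Let $\Phi(s,r)$ be the nonempty set of maps induced in this way. The *UTC deviations* are $\Phi_{\mathrm{UTC}}=\Phi(\varnothing,\varnothing)$.

Conditioning on the first move restates the three rules in terms of maps.

- **(U1)** $\Phi(\sigma,\tau)$ consists of the maps $x\mapsto e_\sigma+\sum_{j\in C_\sigma}\psi_j(x)$ with $\psi_j\in\Phi(j,\tau)$.
- **(U2)** $\Phi(j,k)$ consists of the maps whose restriction to each $\mathcal X_{kb}$ is some $\psi_b\in\Phi(j,kb)$.
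- **(U3)** $\Phi(j,\tau)$ consists of the convex combinations of maps $x\mapsto\psi_a(x)$ with $\psi_a\in\Phi(ja,\tau)$, $a\in A_j$, and maps $x\mapsto\psi_k(x_k)$ with $\psi_k\in\Phi(j,k)$, $k\in C_\tau$.

## 4 Equivalence between UTC and Linear Deviations

**Theorem 4.1.** $\Phi_{\mathrm{UTC}}=\Phi_{\mathrm{Lin}}$.

The theorem follows from one lemma. For a map $f:\mathcal X_r\to K_s$, write

$$m(f)=\min_{x\in\mathcal X_r}|f(x)|.$$

**Lemma 4.2.** *Let $(s,r)$ be a node of the UTC decision problem, and let $f:\mathcal X_r\to K_s$ be linear. Then $m(f)\,\psi\le f$ for some $\psi\in\Phi(s,r)$.*

*Proof.* We use backward induction on the DAG.

*Nodes $(\sigma,\tau)$.* By (F1), each map $f_j(x)=f(x)_j$, for $j\in C_\sigma$, has $m(f_j)=m(f)$. Induction gives $\psi_j\in\Phi(j,\tau)$ with $m(f)\psi_j\le f_j$. Then $\psi=e_\sigma+\sum_j\psi_j$ works, by (U1) and (F1). This includes the base case, in which $C_\sigma$ is empty.

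*Nodes $(j,k)$.* The restriction $f_b$ of $f$ to $\mathcal X_{kb}$ has $m(f_b)\ge m(f)$. Induction gives $\psi_b\in\Phi(j,kb)$ with $m(f)\psi_b\le f_b$. Combine these maps by (U2).

*Nodes $(j,\tau)$.* For $a\in A_j$, let $f_a(x)=f(x)_{ja}$. Let $\lambda_a=m(f_a)$, and let $z^a\in\mathcal X_\tau$ attain this minimum. Induction gives $\psi_a\in\Phi(ja,\tau)$ with $\lambda_a\psi_a\le f_a$. The map $\psi_a$ is linear, as is every induced map: rules (U1) and (U3) preserve linearity, and if the maps $\psi_b$ in (U2) have matrices $M_b$, then their combination is $x\mapsto\sum_b M_b\,x_{kb}$.

Hence the remainder $g_a=f_a-\lambda_a\psi_a$ is linear. By (F3), it takes values in $K_{ja}$, and $g_a(z^a)=0$. Since $x-z^a=\sum_{k\in C_\tau}(x_k-z^a_k)$, it follows that

$$
g_a(x)=\sum_{k\in C_\tau}g_a\big(z^a-z^a_k+x_k\big). \tag{1}
$$

Each argument on the right is $z^a$ with one block replaced, so it lies in $\mathcal X_\tau$. By (F2), the formula $h_k(w)=\sum_a g_a(z^a-z^a_k+w)$ therefore defines an affine, hence linear, map $h_k:\mathcal X_k\to K_j$. Summing (1) over $a$ gives

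$$
f(x)=\sum_{a\in A_j}\lambda_a\psi_a(x)+\sum_{k\in C_\tau}h_k(x_k). \tag{2}
$$

Let $\mu_k=m(h_k)$. The blocks $x_k$ vary independently, so minimizing the mass in (2) gives $m(f)=\sum_a\lambda_a+\sum_k\mu_k$. Induction gives $\psi_k\in\Phi(j,k)$ with $\mu_k\psi_k\le h_k$, and so

$$
f(x)\ \ge\ \sum_{a\in A_j}\lambda_a\psi_a(x)+\sum_{k\in C_\tau}\mu_k\psi_k(x_k).
$$

By (U3), the right side is $m(f)$ times a member of $\Phi(j,\tau)$; if $m(f)=0$, any member will do. $\square$

*Proof of Theorem 4.1.* We noted above that every induced map is linear. Conversely, let $\phi\in\Phi_{\mathrm{Lin}}$. Then $m(\phi)=1$, so the lemma gives $\psi\in\Phi_{\mathrm{UTC}}$ with $\psi\le\phi$. The flows $\psi(x)$ and $\phi(x)$ both have mass one, so they are equal by (F3). $\square$

## 5 Example

The proof is a recipe: play $a$ with probability proportional to $\lambda_a$, and query $k$ with probability proportional to $\mu_k$. We illustrate it on a map for which flows of varying mass arise.

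The root has two decision points $\mathsf A$ and $\mathsf B$, with actions $\mathsf a_1,\mathsf a_2$ and $\mathsf b_1,\mathsf b_2$. A third decision point $\mathsf C$, with actions $\mathsf c_1,\mathsf c_2$, follows $\mathsf a_1$. Write $\alpha=x(\mathsf a_1)$ and $\beta=x(\mathsf b_1)$. Consider a linear deviation whose block at $\mathsf A$, in the coordinates $(\mathsf a_1,\mathsf a_2,\mathsf c_1,\mathsf c_2)$, is

$$
f(x)=\tfrac12\,(1+\alpha,\ 1-\alpha,\ \alpha+\beta,\ 1-\beta).
$$

The recursion through $\mathsf a_1$ reaches $(\mathsf C,\varnothing)$ with the map $\frac12(\alpha+\beta,\,1-\beta)$, whose mass is $\frac12(1+\alpha)$. Each coordinate vanishes at some input, so neither action receives weight. The pieces in (2) are $h_{\mathsf A}=\frac12(\alpha,0)$ and $h_{\mathsf B}=\frac12(\beta,1-\beta)$, with minimum masses $0$ and $\frac12$. At this node, the deviator therefore queries $\mathsf B$ and copies the index of the answer.

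Back at $(\mathsf A,\varnothing)$, we have $\lambda_{\mathsf a_1}=\frac12$ and $\lambda_{\mathsf a_2}=0$, and (2) reads

$$
f(x)=\tfrac12\,(1,\ 0,\ \beta,\ 1-\beta)+\tfrac12\,(\alpha,\ 1-\alpha,\ \alpha,\ 0).
$$

Half of the time, the deviator plays $\mathsf a_1$ and postpones its query until $\mathsf C$. Otherwise it queries $\mathsf A$, obeys, and plays $\mathsf c_1$ if it reaches $\mathsf C$.

## 6 Representation and Regret Minimization on $\Phi_{\mathrm{UTC}}$

For completeness, we recover the two computational results that Zhang et al. (2024a) state alongside the equivalence. Neither is used in Section 4. Their proofs use standard methods and appear in Appendix B.

**Corollary 6.1.** *The linear deviations are the maps $x\mapsto\mathbf Ax$ for which nonnegative matrices $\mathbf A\in\mathbb R^{\Sigma\times\Sigma}$ and $\mathbf B\in\mathbb R^{\mathcal J\times\mathcal J}$ satisfy $\mathbf A(\varnothing,\cdot)=e_\varnothing$ and*

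$$
\mathbf A(p_j,\tau)+\mathbf B(j,p_\tau)=\sum_{a\in A_j}\mathbf A(ja,\tau)+\sum_{k\in C_\tau}\mathbf B(j,k)
\qquad\text{for all } j\in\mathcal J,\ \tau\in\Sigma, \tag{3}
$$

*where $\mathbf B(j,p_\varnothing)$ is read as zero.*

Suppose that in round $t$ a learner plays a distribution on $\mathcal X$ with mean $x^{(t)}$, and then sees a utility vector $u^{(t)}\in[0,1]^\Sigma$. Its *linear-swap regret* is

$$\max_{\phi\in\Phi_{\mathrm{Lin}}}\ \sum_{t=1}^T\big\langle u^{(t)},\phi(x^{(t)})-x^{(t)}\big\rangle,$$

where each $\phi$ is extended linearly to $\operatorname{co}\mathcal X$.

**Corollary 6.2.** *Linear-swap regret $O(d^2\sqrt T)$ can be achieved using, in each round, $O(d^2)$ arithmetic operations and exponentiations, and one computation of a fixed point of a linear map $\operatorname{co}\mathcal X\to\operatorname{co}\mathcal X$.*

## 7 Conclusion and Future Research

Once outputs are allowed to have varying mass, the equivalence between linear and UTC deviations follows by induction along the rules of the interaction. The proof suggests two questions.

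1. Is there an analogue of Lemma 4.2 for strategy sets that do not come from trees?
2. Identity (1) relies on linearity. Can a higher-order version sharpen the relation between low-degree deviations and deviations with several mediators found by Zhang et al. (2024b)?

## A Discussion

### A.1 Pure Deviations

A pure strategy of the deviator induces a map $\mathcal X\to\mathcal X$. By Theorem 4.1, every linear deviation is a mixture of such maps. Conversely, a linear map $\mathcal X\to\mathcal X$ is extreme in $\Phi_{\mathrm{Lin}}$, because its values are $0/1$ vectors. The extreme points of $\Phi_{\mathrm{Lin}}$ are therefore exactly the linear maps $\mathcal X\to\mathcal X$. This is Corollary A.1 of Zhang et al. (2024a).

### A.2 Two Different Decision Problems

Sections 3 and 4 never compare a position in the game with a position of the mediator, so the two trees may differ. If the mediator's tree has strategy set $\mathcal Y$, the same proof shows that the deviator induces exactly the linear maps $\mathcal Y\to\operatorname{co}\mathcal X$. This is Theorem A.2 of Zhang et al. (2024a).

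### A.3 Relation between Our Proof and Earlier Work

Zhang et al. (2024a, Section 4 and Appendix D) prove $\Phi_{\mathrm{Lin}}\subseteq\Phi_{\mathrm{UTC}}$ by solving (3), in five steps.

1. A bottom-up procedure puts each row of $\mathbf A$ in a normal form.
2. A second recursion defines $\mathbf B$ together with an auxiliary matrix.
3. A telescoping sum, evaluated at a fully mixed strategy, establishes (3).
4. An extremal counterexample argument, using the normal form, shows that $\mathbf B\ge0$.
5. The sequence form for DAG decision problems (Zhang et al., 2023) turns the solution into a mixed strategy.

Lemma 4.2 replaces all five. Its weights are nonnegative because they are masses of flows, their sum is read off from (2), and its output is already a strategy.

Several ingredients have precedents.

- Subtracting a minimum so that the remainder vanishes somewhere is the idea behind the normal form in step 1. There it is applied to the coefficients of a scalar function. We subtract a whole continuation strategy, so that the remainder is again a flow.
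- Farina and Pipis (2023) also induct over products and convex hulls in the input tree, and their Proposition B.4 treats maps out of a product. Their result is a system of constraints for maps into a general polytope, and it does not produce a deviator.
- The "play or query" case resembles Whitman's (1941) condition for free lattices and its categorical version, *softness* (Joyal, 1995; Cockett and Seely, 2001). In that setting, a map from a product to a sum factors through a projection or an injection. Cockett and Santocanale (2009) describe how such maps can be read as communicating processes. We use no result from this literature.

## B Proofs for Section 6

Say that a pure strategy $q$ of the deviator *reaches* a node if some path from the root to that node follows the choices of $q$. This path is unique. Indeed, two such paths can separate only at a node of type 1 or 2 in Definition 3.1, after which one of their two coordinates lies in disjoint subtrees. In particular, it makes no difference whether pure strategies may depend on the history.

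Let $\mathbf A_q(\sigma,\tau)$ and $\mathbf B_q(j,k)$ be the indicators that $q$ reaches $(\sigma,\tau)$ and $(j,k)$. Fix $x\in\mathcal X$ and $\sigma\in\Sigma$, and run $q$ with the game leading toward $\sigma$ and the mediator holding $x$. The run visits at most one node of the form $(\sigma,\tau)$, and it visits that node exactly when $\mathbf A_q(\sigma,\tau)=x(\tau)=1$. Hence $q$ induces the map $x\mapsto\mathbf A_qx$.

*Proof of Corollary 6.1.* The pair $(\mathbf A_q,\mathbf B_q)$ satisfies the constraints, since (3) says that $(j,\tau)$ is entered as often as it is left. By Theorem 4.1 and averaging, every linear deviation has the required form.

Conversely, take a solution and any $x\in\mathcal X$. Multiply (3) by $x(\tau)$ and sum over $\tau$. The terms involving $\mathbf B$ cancel, because $x(p_k)=\sum_b x(kb)$. What remains is $(\mathbf Ax)(p_j)=\sum_a(\mathbf Ax)(ja)$, so $\mathbf Ax$ is a flow of mass one from the root. Every such flow lies in $\operatorname{co}\mathcal X$ (Romanovskii, 1962; von Stengel, 1996). This last fact also follows from Lemma 4.2 applied to a constant map. $\square$

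*Proof of Corollary 6.2.* We use the fixed-point reduction of Gordon et al. (2008). Zhang et al. (2024a) combine it with counterfactual regret minimization. We use exponential weights, evaluated by dynamic programming in the manner of Farina et al. (2022).

The guarantee we need is the following (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose $N$ experts have payoffs in $[0,L]$. Weight each expert in proportion to the exponential of $\eta$ times its past total payoff, where $\eta=L^{-1}\sqrt{8\ln N/T}$. Then, on every payoff sequence, the weighted average earns a total at most $L\sqrt{(T\ln N)/2}$ below that of the best expert.

Take as experts the pure strategies $q$, ignoring choices at nodes they do not reach. Each is determined by $(\mathbf A_q,\mathbf B_q)$, so $N\le2^{2d^2}$. In round $t$, let $\mathbf A^{(t)}$ be the weighted average of the matrices $\mathbf A_q$. Play a fixed point $x^{(t)}=\mathbf A^{(t)}x^{(t)}$ in $\operatorname{co}\mathcal X$, which exists by Brouwer's theorem. Give expert $q$ the payoff $\langle u^{(t)},\mathbf A_qx^{(t)}\rangle\in[0,d]$.

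The weighted average payoff is then $\langle u^{(t)},x^{(t)}\rangle$, so the regret against each pure UTC deviation is at most $d^2\sqrt T$. Theorem 4.1 extends this bound to all of $\Phi_{\mathrm{Lin}}$. If $T$ is unknown, restarting with doubled horizons costs a constant factor.

It remains to compute $\mathbf A^{(t)}$. Let $G=\sum_{t'<t}u^{(t')}(x^{(t')})^\top$. The weight of $q$ is the product of $e^{\eta G(\sigma,\tau)}$ over the nodes $(\sigma,\tau)$ that it reaches. The total weight $Z$ of the strategies starting at a node therefore satisfies

$$
Z(\sigma,\tau)=e^{\eta G(\sigma,\tau)}\prod_{j\in C_\sigma}Z(j,\tau),
\qquad
Z(j,k)=\prod_{b\in A_k}Z(j,kb),
$$

$$
Z(j,\tau)=\sum_{a\in A_j}Z(ja,\tau)+\sum_{k\in C_\tau}Z(j,k).
$$

Under the weighted distribution, the deviator picks each child of $(j,\tau)$ with probability proportional to its value of $Z$. One backward pass computes $Z$, and one forward pass computes the reach probabilities $\mathbf A^{(t)}$. The DAG has $O(d^2)$ nodes and edges, which gives the stated cost. $\square$
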